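\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tO}{\widetilde O}
\newcommand{\bH}{\bar H}
\newcommand{\hD}{\widehat\Delta}
\newcommand{\hJ}{\widehat J}
\newcommand{\hd}{\widehat d}

\title{Randomized Jacobian Queries Parallelize the\\ Computation of Fixed Points in Moderate Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Picard iteration needs on the order of $\kappa=1/(1-q)$ consecutive evaluations to halve the distance to the fixed point of a $q$-contraction. Jang and Ryu proved that deterministic methods gain nothing by also querying derivatives. We show that derivatives do help a method that may randomize and query in parallel. For every $q$-contraction of Euclidean $\R^n$, with no smoothness assumption, a randomized method using values and Jacobians halves the root-mean-square error with $\tO(\kappa)$ queries in $\tO((n\kappa)^{1/3})$ rounds. Up to logarithms, this is Picard's total number of queries, and the number of rounds is polynomially smaller when $n\le\kappa^{2-\Omega(1)}$. Both ingredients are necessary. If $\kappa$ and the total number of queries are at most a small constant times $n$, then deterministic methods of any finite order, and randomized methods using only values, need $\Omega(\kappa)$ rounds. The restriction on the dimension is also necessary, up to a logarithm, for methods making polynomially many queries.
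\end{abstract}

\section{Introduction}

Let $F\colon\R^n\to\R^n$ be a $q$-contraction in the Euclidean norm, and suppose we wish to
\[
\text{find }x_\star\in\R^n\quad\text{such that}\quad F(x_\star)=x_\star .
\]
The Picard iterates $x_{t+1}=F(x_t)$ satisfy $\|x_N-x_\star\|\le q^N\|x_0-x_\star\|$. Halving the error therefore takes on the order of
\[
\kappa:=\frac1{1-q}
\]
evaluations, each of which has to wait for the previous one.

One might hope to shorten this chain with Newton-type steps. Jang and Ryu~\cite{JR} showed that no deterministic method can do so, even with access to $DF,\dots,D^pF$. Their adversary makes $F$ flat, in every undiscovered direction, at each point that the method queries. To block a halving of the error, it needs a dimension of only $O(\kappa)$.

This adversary has to know where the method will look. A random perturbation of the query escapes the flat region and exposes the Jacobian behind it. However, the perturbation also adds noise to the function value, and the Jacobian of a general contraction at one point says little about its Jacobian at the next. Are derivatives useless, then, or only useless to deterministic methods?

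We answer this question for the number of sequential steps. We let a method submit several queries in each \emph{round}, and we count both the rounds and the total number of queries. The second count is essential, because $n+1$ parallel value queries would approximate a Jacobian by finite differences. With a total budget comparable to that of Picard iteration and smaller than $n$, neither derivatives nor randomization helps alone. Together they give a polynomial speedup whenever $n$ is polynomially smaller than $\kappa^2$.

\paragraph{Contributions.}
Our main result is a randomized method, using values and Jacobians, whose output satisfies $\E\|\hat x-x_\star\|^2\le\varepsilon^2\|x_0-x_\star\|^2$ for every $q$-contraction. It makes
\[
\tO\bigl(\kappa\log(1/\varepsilon)\bigr)\ \text{ queries}
\qquad\text{in}\qquad
\tO\bigl((n\kappa)^{1/3}\log(1/\varepsilon)\bigr)\ \text{ rounds},
\]
where $\tO$ hides powers of $\log(2n\kappa)$ (Theorem~\ref{thm:upper}). The Jacobian need not be continuous. If at most $B$ queries are allowed per round, one halving takes $\tO(\kappa/B+(n\kappa)^{1/3})$ rounds. For a nonexpansive map with a fixed point, the method reaches root-mean-square residual $\varepsilon\|x_0-x_\star\|$ with $\tO(1/\varepsilon)$ queries in $\tO((n/\varepsilon)^{1/3})$ rounds (Corollary~\ref{cor:residual}).

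We then show that Picard's factor $q^N$ after $N$ rounds remains optimal, including its leading constant, in three situations (Theorem~\ref{thm:lower}). In the first two, the total number of queries is sufficiently small compared with $n$, and the method is either deterministic or derivative-free. In the third, the method is arbitrary and the dimension is roughly quadratic. For one halving with $\tO(\kappa)$ queries, the number of rounds is as follows, where $\ll$ indicates a sufficiently large polylogarithmic gap.
\begin{center}
\begin{tabular}{lcc}
\toprule
Method & $\kappa\ll n\ll\kappa^2$ & $\kappa^2\ll n$\\
\midrule
deterministic, any finite order & $\Theta(\kappa)$ & $\Theta(\kappa)$\\
randomized, values only & $\Theta(\kappa)$ & $\Theta(\kappa)$\\
randomized, any finite order $p\ge1$ & $\tO\bigl((n\kappa)^{1/3}\bigr)$ & $\Theta(\kappa)$\\
\bottomrule
\end{tabular}
\end{center}
When $n$ is nearly linear in $\kappa$, the separation is $\tO(\kappa^{2/3})$ against $\Omega(\kappa)$. The gain is in rounds only. We do not reduce the total number of queries below $\kappa$.

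\subsection{Proof sketch}

Let $R=\|x_0-x_\star\|$. Let $H$ be a suitable multiple of $I-F$, and let $\bH(x)=\E H(x+\sigma g)$ be its Gaussian smoothing. Smoothing moves the solution by $O(\sigma\sqrt{n\kappa})$, so we can afford $\sigma\approx R/\sqrt{n\kappa}$. We imitate $T$ implicit steps
\[
x_{k+1}=x_k-\eta v_{k+1},\qquad v_k=\bH(x_k),\qquad \eta\approx\kappa/T .
\]
A continuation argument lets us assume that $\|v_0\|\approx R/\kappa$. These steps satisfy
\begin{equation}\label{eq:sketch}
\|v_k\|^2-\|v_{k+1}\|^2=\|v_{k+1}-v_k\|^2+\frac2\eta\ip{v_{k+1}-v_k}{x_{k+1}-x_k},
\end{equation}
and we use both terms on the right.

The first term controls the number of rounds. It shows that the explicit prediction $x_k-\eta v_k$ typically misses $x_{k+1}$ by only $r\approx R/T^{3/2}$. This is less than $\sigma$ once $T\gtrsim(n\kappa)^{1/3}$, although the step itself is much longer than $\sigma$.

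The second term controls the number of queries. The value $v_k$ is too noisy to estimate afresh at every step, so we estimate its increments by averaging $H(x_{k+1}+\sigma g)-H(x_k+\sigma g)$. The variance of one such sample is at most the inner product in~\eqref{eq:sketch}. As a result, $\tO(\eta)$ samples per step suffice, or $\tO(\kappa)$ in total.

It remains to correct the prediction in a polylogarithmic number of rounds, and here we need Jacobians. An average of $\tO(\eta)$ of them approximates $I+\eta D\bH$ in the norm defined by its symmetric part. That symmetric part varies slowly, because it is a Gaussian average of positive definite matrices. The skew part has no such positivity. We control it with the identity behind Korn's inequality, which expresses second derivatives of a vector field through derivatives of its symmetrized Jacobian. This gives a region in which Newton's method converges.

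For the derivative-free lower bound we use $F(x)=qUx+b$ with a random unitary matrix $U$. However many queries a round contains, they can be revealed in an order in which only one direction changes the conditional mean of $x_\star$. The other two lower bounds use the chain of~\cite{JR}, with a flat region that can widen with the undiscovered part of the query.

\subsection{Prior work}

\paragraph{Fixed-point oracle complexity.}
For nonexpansive maps, Halpern iteration has residual $O(1/N)$~\cite{Lieder}, which is optimal for deterministic value oracles in high dimension~\cite{PR}. Jang and Ryu~\cite{JR} extended the exact error and residual lower bounds to deterministic methods of every finite order, and asked for a dimension-dependent theory. Cutting-plane methods need $\tO(n)$ value queries per halving~\cite{HKS}. Our number of rounds is below both $\kappa$ and $n$ when $\sqrt n\ll\kappa\ll n^2$.

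\paragraph{Higher-order methods with a smoothness constant.}
If $D^pF$ is $L$-Lipschitz, residual $\delta$ can be reached with $\tO((LR^{p+1}/\delta)^{2/(3p+2)})$ queries~\cite{ZWZ,ZCP,JY}. Jiang and Yoon~\cite{JY} proved that the minimum of this and $R/\delta$ is optimal, up to logarithms, for deterministic methods. The gain disappears when $LR^p$ is large, which is the regime of~\cite{JR} and of this paper. These works use the fact that an extrapolated proximal step has a small prediction error, and our use of the first term in~\eqref{eq:sketch} is the same mechanism. Choosing the step by bisection goes back to Monteiro and Svaiter~\cite{MS}.

\paragraph{Parallel convex minimization.}
The model with rounds is due to Nemirovski~\cite{Nem}, and randomized smoothing was used in it by Duchi, Bartlett, and Wainwright~\cite{DBW}. For Lipschitz convex minimization, Bubeck et al.~\cite{BJLLS} obtained $\tO(n^{1/3}\varepsilon^{-2/3})$ rounds and showed, using a ``wall'' function, that the subgradient method is optimal up to about $\sqrt n$ rounds. Carmon et al.~\cite{ReSQue} obtained that depth with the total query count of the subgradient method in a range of accuracies. These are the closest analogues of our upper bound and of our dimension threshold. They rely on an objective function, and they use the same oracle as the sequential method, which Theorem~\ref{thm:lower}(b) rules out in our setting. Jambulapati, Sidford, and Tian~\cite{JST} used the stability of the Hessian of a Gaussian convolution. Lemma~\ref{lem:stable} is a nonsymmetric counterpart.

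\paragraph{Other ingredients.}
Our recursive estimator of $v_k$ is SARAH~\cite{SARAH}, which was analyzed for cocoercive operators in~\cite{BG}. Random rotations of a chain are standard in parallel lower bounds~\cite{BJLLS,DG}. So is the gradual revelation of a rotation-invariant matrix in matrix--vector lower bounds~\cite{BHSW}.

\subsection{Notation and definitions}

Unsubscripted norms are Euclidean or operator norms, $\sym A=(A+A^\top)/2$, and $g$ is a standard Gaussian vector in $\R^n$. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants, which we do not optimize.

As in~\cite{JR}, $\mathcal C_{p,q,L}(\R^n)$ is the class of $C^p$ maps with $\|DF\|\le q$ whose $p$-th derivative is $L$-Lipschitz. A \emph{method of order $p\ge0$} receives $F(x),DF(x),\dots,D^pF(x)$ when it queries $x$. It uses \emph{$N$ rounds and $W$ queries} if it always makes at most $W$ queries, in at most $N$ groups, and chooses each group using only the answers to earlier groups. It then outputs a point $\hat x$. A randomized method may also use randomness that is independent of $F$.

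A map $H$ is \emph{firmly nonexpansive} if $\|H(x)-H(z)\|^2\le\ip{H(x)-H(z)}{x-z}$, or equivalently if $I-2H$ is nonexpansive. It is \emph{$\lambda$-strongly monotone} if $\ip{H(x)-H(z)}{x-z}\ge\lambda\|x-z\|^2$. Every Jacobian $A$ of a firmly nonexpansive map satisfies $\|I-2A\|\le1$, and hence
\begin{equation}\label{eq:jac}
A^\top A\preceq\sym A,\qquad AA^\top\preceq\sym A,\qquad \|A\|\le1 .
\end{equation}

We use the matrix Bernstein inequality~\cite{Tropp} in the following form, which includes vectors and scalars. Let $Z_1,\dots,Z_M$ be independent copies of a $d_1\times d_2$ matrix $Z$ with $\|Z\|\le b$ and $\|\E ZZ^\top\|,\|\E Z^\top Z\|\le s^2$. Then, with probability at least $1-(d_1+d_2)e^{-\ell}$,
\begin{equation}\label{eq:bern}
\Bigl\|\frac1M\sum_{i=1}^MZ_i-\E Z\Bigr\|\le C\Bigl(s\sqrt{\ell/M}+b\,\ell/M\Bigr).
\end{equation}

\paragraph{Organization.}
Section~\ref{sec:upper} constructs and analyzes the method. Section~\ref{sec:lower} proves the three lower bounds. Section~\ref{sec:conclusion} describes what remains open.

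\section{Parallel upper bound for contractive and nonexpansive maps}\label{sec:upper}

We begin with the statement of the main result.

\begin{theorem}\label{thm:upper}
Let $n\in\mathbb N$, $q\in(0,1)$, and $\varepsilon\in(0,1/2]$, and put $\Lambda=\log(2n\kappa)$. There is a randomized method of order $1$ that uses
\[
N\le C\Lambda^5(n\kappa)^{1/3}\log(\kappa/\varepsilon)\ \text{ rounds}
\qquad\text{and}\qquad
W\le C\Lambda^{10}\kappa\log(\kappa/\varepsilon)\ \text{ queries},
\]
and whose output satisfies, for every $q$-contraction $F\colon\R^n\to\R^n$ and every starting point $x_0$,
\[
\E\|\hat x-x_\star\|^2\le\varepsilon^2\|x_0-x_\star\|^2 .
\]
\end{theorem}

The method requests Jacobians only at points with a Gaussian perturbation. They exist there almost surely by Rademacher's theorem. Between rounds, the method only forms averages, solves linear systems, and compares scalars. If at most $B$ queries are allowed per round, splitting the rounds gives at most $N+W/B$ of them.

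\begin{corollary}\label{cor:residual}
Let $\varepsilon\in(0,1)$. There is a randomized method of order $1$ that uses $\tO(1/\varepsilon)$ queries in $\tO((n/\varepsilon)^{1/3})$ rounds and satisfies $\E\|\hat x-F(\hat x)\|^2\le\varepsilon^2\|x_0-x_\star\|^2$ for every nonexpansive $F\colon\R^n\to\R^n$ with a fixed point $x_\star$. Here $\tO$ hides powers of $\log(2n/\varepsilon)$.
\end{corollary}

The remainder of the section proves these two statements.

\paragraph{Choice of constants.}
Let $C_0$ be a large absolute constant. Given a distance bound $R>0$, set
\[
\ell=\lceil C_0\Lambda\rceil,\qquad T=\lceil\ell(n\kappa)^{1/3}\rceil,\qquad M=\ell^6\lceil\kappa/T\rceil,\qquad
r=\frac{8R}{T^{3/2}},\qquad\sigma=\ell r,\qquad\beta=\ell^{-2}.
\]
If $T>\kappa$, Picard iteration already proves Theorem~\ref{thm:upper}, so we assume $T\le\kappa$. We use freely that $\ell$ exceeds any given absolute constant and that $n\kappa\le e^{\ell/C_0}$. Every step size $t$ or $\eta$ below lies in $(0,128\kappa/T]$. Consequently
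\begin{equation}\label{eq:params}
t/M\le128\,\ell^{-6},\qquad t\le e^{\ell/8},\qquad \sigma^2n\le\frac{64R^2}{\ell\kappa}.
\end{equation}

\subsection{The smoothed operator}

Fix a firmly nonexpansive map $H$ and define
\[
\bH(x)=\E H(x+\sigma g),\qquad J(x)=D\bH(x)=\E\,DH(x+\sigma g),\qquad S(x)=\sym J(x).
\]
The map $\bH$ is smooth, and $0\preceq S(x)\preceq I$. The function
\[
d(x,z)=\bigl(\E\|H(z+\sigma g)-H(x+\sigma g)\|^2\bigr)^{1/2}
\]
satisfies the triangle inequality, and firm nonexpansiveness gives
\begin{equation}\label{eq:d}
d(x,z)^2\le\ip{\bH(z)-\bH(x)}{z-x}.
\end{equation}

For a point $z$ and a step size $t$, define a local norm and a local ball by
\[
\|u\|_{z,t}^2=\|u\|^2+t\ip u{S(z)u},\qquad \mathcal B(z,t)=\{z':\|z'-z\|_{z,t}\le\ell^{1/4}r\}.
\]
The dual norm satisfies $\|w\|^*_{z,t}\le\|w\|\le\sqrt{1+t}\,\|w\|^*_{z,t}$. For a matrix $E$, write
\[
[E]_{z,t}=\sup\{|\ip u{Ev}|:\|u\|_{z,t}\le1,\ \|v\|_{z,t}\le1\}.
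\]
The first lemma says that the whole Jacobian of $\bH$ is nearly constant on the local ball, although the ball is defined by the symmetric part alone.

\begin{lemma}\label{lem:stable}
If $z'\in\mathcal B(z,t)$, then $t\,[J(z')-J(z)]_{z,t}\le1/100$.
\end{lemma}

\begin{proof}
Differentiating the Gaussian density gives, at any point $y$,
\[
\partial_wS(y)=\sigma^{-1}\E\bigl[\ip gw\,\sym DH(y+\sigma g)\bigr].
\]
Split the expectation according to whether $|\ip gw|\le2\sqrt\ell\,\|w\|$, and use $0\preceq\sym DH\preceq I$. This yields
\[
|\ip u{\partial_wS(y)u}|\le\sigma^{-1}\|w\|\bigl(2\sqrt\ell\,\ip u{S(y)u}+e^{-2\ell}\|u\|^2\bigr).
\]
Since $te^{-2\ell}\le1$ and $\partial_wS(y)$ is symmetric, it follows that
\begin{equation}\label{eq:dS}
t\,|\ip u{\partial_wS(y)v}|\le\frac{2\sqrt\ell}\sigma\,\|w\|\,\|u\|_{y,t}\|v\|_{y,t}.
\end{equation}
The symmetry of second derivatives gives the classical identity
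\[
\ip u{D^2\bH(y)[v,w]}=\ip u{\partial_wS(y)v}+\ip u{\partial_vS(y)w}-\ip v{\partial_uS(y)w}.
\]
Applying~\eqref{eq:dS} to each term, we obtain
\begin{equation}\label{eq:sc}
t\,|\ip u{D^2\bH(y)[v,w]}|\le\frac{6\sqrt\ell}\sigma\,\|u\|_{y,t}\|v\|_{y,t}\|w\|_{y,t}.
\end{equation}
Now take $w=z'-z$, so that $\sqrt\ell\,\|w\|_{z,t}/\sigma\le\ell^{-1/4}$. By~\eqref{eq:dS} and Gronwall's inequality, $\|\cdot\|_{y,t}\le2\|\cdot\|_{z,t}$ for all $y$ on the segment $[z,z']$. Integrating~\eqref{eq:sc} along the segment gives the bound $48\,\ell^{-1/4}\le1/100$.
\end{proof}

We record three consequences, with all local norms taken at $(z,t)$. Let $z_1,z_2\in\mathcal B(z,t)$ and $e=z_2-z_1$. Let $K=I+t\hJ$, where $\hJ$ is any matrix with $t[\hJ-J(z)]_{z,t}\le1/20$. Then
\begin{gather}
\sqrt t\,d(z_1,z_2)\le2\|e\|_{z,t},\label{eq:loc-d}\\
\bigl\|e+t(\bH(z_2)-\bH(z_1))-Ke\bigr\|^*_{z,t}\le0.06\,\|e\|_{z,t},\label{eq:loc-lin}\\
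0.95\,\|u\|_{z,t}^2\le\ip u{Ku}\le1.05\,\|u\|_{z,t}^2,\qquad \|K^{-1}w\|_{z,t}\le2\|w\|^*_{z,t}.\label{eq:loc-inv}
\end{gather}
The first two follow by integrating $J$ along $[z_1,z_2]$ and using~\eqref{eq:d} and Lemma~\ref{lem:stable}. The third follows from $\ip u{(I+tJ(z))u}=\|u\|_{z,t}^2$.

\subsection{Estimates from one round of queries}

A \emph{batch at $(x,z)$} draws fresh independent Gaussian vectors $g_1,\dots,g_M$ and makes $2M$ queries in one round. With $\xi_i=H(z+\sigma g_i)-H(x+\sigma g_i)$, it returns
\[
\hD=\frac1M\sum_i\xi_i,\qquad \hd=\Bigl(\frac1M\sum_i\|\xi_i\|^2\Bigr)^{1/2},\qquad \hJ=\frac1M\sum_iDH(z+\sigma g_i).
\]
Its \emph{error} is $\hD-(\bH(z)-\bH(x))$, which has mean zero and second moment at most $d(x,z)^2/M$. Each batch is used with a step size $t$ that is fixed before it is drawn. Writing $d=d(x,z)$, we call the batch \emph{accurate} if
\begin{enumerate}[label=(A\arabic*)]
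\item $t\,[\hJ-J(z)]_{z,t}\le1/100$,
\item $t\,\|\hD-(\bH(z)-\bH(x))\|\le\beta\bigl(\sqrt t\,d+\min\{r,\|z-x\|\}\bigr)$,
\item $\sqrt t\,|\hd-d|\le(\sqrt t\,d+r)/2$.
\end{enumerate}

\begin{lemma}\label{lem:batch}
For any $x,z$ and any step size $t$, a batch is accurate with probability at least $1-e^{-\ell/2}$.
\end{lemma}

\begin{proof}
Let $Q=I+tS(z)$ and $Z=tQ^{-1/2}DH(z+\sigma g)Q^{-1/2}$. By~\eqref{eq:jac} and $Q\succeq I$, we have $\|Z\|\le t$, and both $\E Z^\top Z$ and $\E ZZ^\top$ are at most $t^2Q^{-1/2}S(z)Q^{-1/2}\preceq tI$. By~\eqref{eq:bern} and~\eqref{eq:params}, the left side of (A1) is $O(\ell^{-5/2})$.

Let $\xi$ be one of the $\xi_i$. The function $g\mapsto\|\xi\|$ is $2\sigma$-Lipschitz and has mean at most $d$. Gaussian concentration gives $\Pr(\|\xi\|>d+s)\le e^{-s^2/(8\sigma^2)}$. Let $\xi'$ be the projection of $\xi$ onto the ball of radius $b=d+\sigma\sqrt{8\ell}$. Then
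\[
\Pr(\xi'\ne\xi)\le e^{-\ell},\qquad \E\|\xi-\xi'\|^2\le8\sigma^2e^{-\ell}.
\]
Apply~\eqref{eq:bern} to $\xi'$. If no sample is truncated, the left side of (A2) is at most
\[
Ct\Bigl(d\sqrt{\ell/M}+\sigma\ell^{3/2}/M+\sigma e^{-\ell/2}\Bigr)=O(\ell^{-5/2})\,(\sqrt t\,d+r).
\]
This proves (A2) when $\|z-x\|\ge r$. When $\|z-x\|<r$, apply~\eqref{eq:bern} directly to $\xi$, using $\|\xi\|\le\|z-x\|$.

Finally, let $d'^2=\E\|\xi'\|^2$. The scalar $\|\xi'\|^2$ is bounded by $b^2$ and has second moment at most $b^2d'^2$. If no sample is truncated, \eqref{eq:bern} gives $|\hd^{\,2}-d'^2|\le C(bd'\sqrt{\ell/M}+b^2\ell/M)$. Hence $|\hd-d'|=O(b\sqrt{\ell/M})$. Since $|d-d'|\le\sqrt8\,\sigma e^{-\ell/2}$, we get
\[
\sqrt t\,|\hd-d|=O(\ell^{-5/2})\sqrt t\,d+O(\ell^{-1})\,r,
\]
which proves (A3). The exceptional events have total probability $O(n+M)e^{-\ell}\le e^{-\ell/2}$.
\end{proof}

\subsection{One implicit step}

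The state of the method is a pair $(x,v)$, where $v$ estimates $\bH(x)$. We seek a new state with $x^+\approx x-\eta v^+$ and $v^+-v\approx\bH(x^+)-\bH(x)$. This is done in two parts. A \emph{trial} locates $x^+$ roughly and decides whether $\eta$ is small enough. A \emph{correction} then computes the new state from fresh samples, so that the choice of $\eta$ does not bias $v^+$.

\paragraph{The trial with step size $\eta$.}
Set $z_0=x-\eta v$. For $j=0,\dots,\ell$, draw a batch at $(x,z_j)$ with step size $t_j=2^{j-\ell}\eta$, and set
\[
K_j=I+t_j\hJ_j,\qquad s_j=K_j^{-1}\bigl(z_j-z_0+t_j\hD_j\bigr),\qquad z_{j+1}=z_j-s_j .
\]
The matrix $K_j$ is invertible because $\sym\hJ_j\succeq0$. The trial \emph{accepts} if
\[
\ip{s_\ell}{K_\ell s_\ell}\le(40r)^2\qquad\text{and}\qquad\sqrt\eta\,\hd_\ell\le40r,
\]
and otherwise it \emph{rejects}. We increase $t_j$ gradually because the prediction $z_0$ is accurate only in the Euclidean norm, and it may lie outside the local ball for the step size $\eta$.

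\begin{lemma}\label{lem:trial}
Suppose that all batches of the trial are accurate and that some point $y$ satisfies
\begin{equation}\label{eq:witness}
\|y-(x-\eta v)\|\le r,\qquad \eta\|\bH(y)-\bH(x)\|\le r,\qquad\sqrt\eta\,d(x,y)\le r .
\end{equation}
Then the trial accepts. In particular, taking $y=x$, it accepts if $\eta\|v\|\le r$.
\end{lemma}

\begin{proof}
Put $e_j=z_j-y$. We show by induction that $\|e_j\|_{y,t_j}\le10r$ for $j\le\ell$. For $j=0$ this holds because $t_0\le1$.

Assume it for $j$. Then $z_j\in\mathcal B(y,t_j)$. Lemma~\ref{lem:stable} gives $\|\cdot\|^2_{z_j,t_j}\le1.01\|\cdot\|^2_{y,t_j}$, and together with (A1) it gives $t_j[\hJ_j-J(y)]_{y,t_j}\le1/20$. Thus \eqref{eq:loc-d}--\eqref{eq:loc-inv} apply at $(y,t_j)$ with $K=K_j$. By the triangle inequality,
\begin{equation}\label{eq:21}
\sqrt{t_j}\,d(x,z_j)\le r+20r=21r,
\end{equation}
so (A2) bounds $t_j$ times the error of the batch by $22\beta r$. Up to this error, $z_j-z_0+t_j\hD_j$ equals
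\[
\bigl[y-z_0+t_j(\bH(y)-\bH(x))\bigr]+\bigl[e_j+t_j(\bH(z_j)-\bH(y))\bigr].
\]
The first bracket has norm at most $2r$. By~\eqref{eq:loc-lin}, the second differs from $K_je_j$ by at most $0.6r$ in the dual norm. Hence $\|K_j(s_j-e_j)\|^*_{y,t_j}\le3r$. Since $e_{j+1}=e_j-s_j$, \eqref{eq:loc-inv} gives $\|e_{j+1}\|_{y,t_j}\le6r$. Doubling $t_j$ increases the norm by a factor of at most $\sqrt2$, which completes the induction.

For $j=\ell$ we obtain $\|s_\ell\|_{y,\eta}\le16r$, so the first test is passed. By (A3) and~\eqref{eq:21}, $\sqrt\eta\,\hd_\ell\le32r$, so the second is passed as well.
\end{proof}

\paragraph{The correction after an accepted trial.}
Set $K=K_\ell$, $y_{-1}=x$, $y_0=z_\ell$, and $w_{-1}=v$. For $j=0,\dots,\ell$, draw a batch at $(y_{j-1},y_j)$ with step size $\eta$, call its difference estimate $\hD_j'$, and set
\[
w_j=w_{j-1}+\hD'_j,\qquad \psi_j=y_j-x+\eta w_j,\qquad y_{j+1}=y_j-K^{-1}\psi_j .
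\]
The new state is $(x^+,v^+)=(y_\ell,w_\ell)$. Define $\delta$ and $\zeta$ by
\begin{equation}\label{eq:step}
v^+=v+\bH(x^+)-\bH(x)+\delta,\qquad x^+=x-\eta(v^+-\zeta).
\end{equation}
Thus $\delta$ is the sum of the errors of the batches of the correction, and $\eta\zeta=\psi_\ell$.

\begin{lemma}\label{lem:correct}
Suppose that the trial accepts and that its last batch is accurate.
\begin{enumerate}[label=(\roman*)]
\item If the batches $0,\dots,j-1$ of the correction are accurate, then $\sqrt\eta\,d(y_{j-1},y_j)\le200\cdot2^{-j}r$.
\item If all batches of the correction are accurate, then $\eta\|\delta\|\le400\beta r$ and $\eta\|\zeta\|\le\beta r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $z=z_\ell$. By (A1), the estimates \eqref{eq:loc-d}--\eqref{eq:loc-inv} apply at $(z,\eta)$. The acceptance tests, together with~\eqref{eq:loc-inv} and (A3), give
\[
\|s_\ell\|_{z,\eta}\le42r,\qquad\sqrt\eta\,d(x,z)\le81r .
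\]
This proves (i) for $j=0$.

Put $e_j=y_j-y_{j-1}$. If batch $0$ is accurate, then $\psi_0-Ks_\ell=\eta(\hD'_0-\hD_\ell)$ has norm at most $164\beta r$ by (A2). Hence $\|e_1\|_{z,\eta}\le43r$. We claim that
\[
\|e_j\|_{z,\eta}\le86\cdot2^{-j}r\qquad(j\ge1)
\]
as long as the batches $0,\dots,j-1$ are accurate. Suppose this holds up to the index $j$. Then $y_0,\dots,y_j\in\mathcal B(z,\eta)$, and~\eqref{eq:loc-d} gives (i) for this $j$. If batch $j$ is accurate too, then (A2) bounds $\eta$ times its error by $3\beta\|e_j\|_{z,\eta}$. Since $\psi_{j-1}=-Ke_j$, we have $\psi_j=e_j+\eta\hD'_j-Ke_j$. By~\eqref{eq:loc-lin},
\[
\|\psi_j\|^*_{z,\eta}\le(0.06+3\beta)\|e_j\|_{z,\eta}\le\tfrac14\|e_j\|_{z,\eta}.
\]
Then~\eqref{eq:loc-inv} gives $\|e_{j+1}\|_{z,\eta}\le\frac12\|e_j\|_{z,\eta}$, which proves the claim.

Summing the errors gives $\eta\|\delta\|\le82\beta r+3\beta\cdot86r\le400\beta r$. Finally, by~\eqref{eq:params}, $\|\psi_\ell\|\le22\sqrt{1+\eta}\,2^{-\ell}r\le\beta r$.
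\end{proof}

\subsection{Reducing the smoothed residual}

Now suppose that $H$ is also $\lambda$-strongly monotone, with $\lambda\ge1/(128\kappa)$. Then $\bH$ is $\lambda$-strongly monotone as well. Set
\[
\nu=8\lambda R,\qquad\eta_{\max}=\frac1{\lambda T},\qquad\eta_{\min}=\frac{\eta_{\max}}{12T},
\]
so that
\begin{equation}\label{eq:scales}
r/\eta_{\max}=\nu/\sqrt T,\qquad 3\nu\,\eta_{\min}\le r/4 .
\end{equation}

A \emph{stage} starts from a point $x_0$ and lets $v_0$ be the average of $MT$ independent samples of $H(x_0+\sigma g)$. For $k=0,1,\dots$, it proceeds as follows.
\begin{enumerate}
\item If $\|v_k\|\le\nu/16$ or $k=2^{15}T$, return $x_k$.
\item Run a trial from $(x_k,v_k)$ with step size $\eta_{\max}$. If it accepts, set $\eta_k=\eta_{\max}$.
\item Otherwise run a trial with step size $\eta_{\min}$, and return $x_k$ if it rejects. If it accepts, bisect over the integer multiples of $\eta_{\min}$ to find $\eta_k$ such that the trial with $\eta_k$ accepted and the trial with $\eta_k+\eta_{\min}$ rejected.
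\item Apply the correction to the accepted trial with step size $\eta_k$ to obtain $(x_{k+1},v_{k+1})$.
\end{enumerate}
The bisection maintains one accepted and one rejected endpoint, so it does not require acceptance to be monotone in $\eta$. A stage always uses $O(\ell^2T)$ rounds and $O(\ell^2TM)$ queries.

\begin{lemma}\label{lem:stage}
If $\|\bH(x_0)\|\le\nu$, then with probability $1-O(\beta^2)$ the stage returns a point $x$ with $\|\bH(x)\|\le\nu/8$.
\end{lemma}

\begin{proof}
Write $\rho_k=r/\eta_k$, so that $\rho_k\ge\nu/\sqrt T$. Let $\delta_k$ and $\zeta_k$ be the vectors in~\eqref{eq:step} for step $k$.

\emph{The good event.} Call a batch of the correction in step $k$ \emph{regular} if all earlier batches of the stage were accurate and
\begin{equation}\label{eq:regular}
\|v_k\|\le3\nu,\qquad\sum_{i\le k}\rho_i^2\le2^{15}\nu^2 .
\end{equation}
Regularity is determined before the batch is drawn. The errors of the regular batches are therefore martingale differences. By Lemma~\ref{lem:correct}(i) and~\eqref{eq:params}, their conditional second moments within step $k$ sum to at most
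\[
\sum_{j\ge0}\frac{200^2\,4^{-j}r^2}{\eta_kM}\le\beta^2\rho_k^2 .
\]
Over the whole stage they sum to at most $2^{15}\beta^2\nu^2$. By Doob's inequality, the following hold with probability $1-O(\beta^2)$:
\begin{itemize}
\item every partial sum of the regular errors has norm at most $\nu/32$;
\item every partial sum of their inner products with the current $v_k$ is at most $\nu^2/2$.
\end{itemize}
Since $H$ is $1$-Lipschitz and $\nu\ge R/(16\kappa)$, \eqref{eq:params} gives
\[
\E\|v_0-\bH(x_0)\|^2\le\frac{\sigma^2n}{MT}\le\beta^2\nu^2 .
\]
Thus $\|v_0-\bH(x_0)\|\le\nu/32$ with probability $1-O(\beta^2)$. By Lemma~\ref{lem:batch}, all batches are accurate except with probability $O(\ell^2T)e^{-\ell/2}\le\beta^2$. From now on we assume that all these events occur.

\emph{Progress in one step.} Suppose $\|v_k\|\le3\nu$. By~\eqref{eq:scales} and Lemma~\ref{lem:trial}, a trial with step size $\eta_{\min}$ accepts, so the stage does not return in item~3. Omit the index $k$ from $\eta,\rho,\delta,\zeta$, and put
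\[
a=\bH(x_{k+1})-\bH(x_k),\qquad D=\ip a{x_{k+1}-x_k}\ge0,\qquad \mathcal E=\|a\|^2+D/\eta .
\]
By~\eqref{eq:step}, $v_{k+1}=v_k+a+\delta$ and $D=-\eta\ip a{v_k+a+\delta-\zeta}$. Expanding the square gives
\begin{align}
\|v_{k+1}\|^2&=\|v_k\|^2-2D/\eta-\|a\|^2+2\ip a\zeta+\|\delta\|^2+2\ip{v_k}\delta\notag\\
&\le\|v_k\|^2-\mathcal E/2+O(\beta^2)\rho^2+2\ip{v_k}\delta,\label{eq:energy}
\end{align}
where the inequality uses Lemma~\ref{lem:correct}(ii). We claim that $\mathcal E\ge2^{-10}\rho^2$ whenever $\|v_{k+1}\|>\nu/16$.

If $\eta=\eta_{\max}$, then $\|\zeta\|\le\beta\nu$, and so $\|v_{k+1}-\zeta\|\ge\nu/32$. Strong monotonicity gives
\[
\mathcal E\ge\lambda\eta\|v_{k+1}-\zeta\|^2\ge2^{-10}\nu^2/T=2^{-10}\rho^2 .
\]
If $\eta<\eta_{\max}$, then the trial with $\eta'=\eta+\eta_{\min}\le2\eta$ rejected. Suppose that $\mathcal E\le\rho^2/4$. Then $\eta\|a\|\le r/2$ and $\eta D\le r^2/4$. Hence $\eta'\|a\|\le r$, and $\sqrt{\eta'}\,d(x_k,x_{k+1})\le r$ by~\eqref{eq:d}. Moreover,
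\[
\|x_{k+1}-(x_k-\eta'v_k)\|=\|\eta_{\min}v_k-\eta(a+\delta-\zeta)\|\le r/4+r/2+401\beta r\le r .
\]
So $y=x_{k+1}$ satisfies~\eqref{eq:witness} for $\eta'$, and the rejection contradicts Lemma~\ref{lem:trial}. This proves the claim. Substituting it in~\eqref{eq:energy}, we find that
\begin{equation}\label{eq:descent}
\|v_{k+1}\|^2\le\|v_k\|^2-2^{-12}\rho_k^2+2\ip{v_k}{\delta_k}\qquad\text{if }\|v_{k+1}\|>\nu/16 .
\end{equation}
We also have $\rho_k\le6\nu$. For $\eta=\eta_{\max}$ this follows from~\eqref{eq:scales}. Otherwise the rejection and Lemma~\ref{lem:trial} give $r<\eta'\|v_k\|\le6\eta\nu$.

\emph{Induction.} We show that every index $k$ reached with $\|v_k\|>\nu/16$ satisfies
\begin{equation}\label{eq:induct}
\|v_k\|^2+2^{-12}\sum_{i<k}\rho_i^2\le5\nu^2 .
\end{equation}
For $k=0$ this follows from $\|v_0\|\le2\nu$. If it holds at $k$, then $\|v_k\|\le3\nu$ and $\rho_k\le6\nu$, so~\eqref{eq:regular} holds. All batches of the correction in step $k$ are therefore regular. If also $\|v_{k+1}\|>\nu/16$, we sum~\eqref{eq:descent} over the steps $0,\dots,k$ and use $2\sum_{i\le k}\ip{v_i}{\delta_i}\le\nu^2$. This gives~\eqref{eq:induct} at $k+1$.

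Since $\rho_i^2\ge\nu^2/T$, inequality~\eqref{eq:induct} forces $k\le5\cdot2^{12}T<2^{15}T$. The stage thus returns at an index $k$ with $\|v_k\|\le\nu/16$, and all its correction batches were regular. Therefore
\[
\|\bH(x_k)\|\le\|v_k\|+\|v_0-\bH(x_0)\|+\Bigl\|\sum_{i<k}\delta_i\Bigr\|\le\frac\nu{16}+\frac\nu{32}+\frac\nu{32}=\frac\nu8 .\qedhere
\]
\end{proof}

\subsection{Proof of the complexity upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $G=(I-F)/4$. Then $2G$ is firmly nonexpansive, and $G$ is $\mu$-strongly monotone with $\mu=1/(4\kappa)$.

\emph{Halving a distance bound.} Suppose that we know a point $u$ with $\|u-x_\star\|\le R$, and use the constants associated with this $R$. Let $\bar x$ be the zero of the smoothed map $\bar G$. Since $\E G(\bar x+\sigma g)=0$ and $G(x_\star)=0$,
\[
\mu\|\bar x-x_\star\|^2\le\E\ip{G(\bar x+\sigma g)}{\bar x+\sigma g-x_\star}=\sigma\,\E\ip{G(\bar x+\sigma g)-G(\bar x)}g\le\sigma^2n .
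\]
By~\eqref{eq:params}, $\|\bar x-x_\star\|\le R/8$. In particular, $\|u-\bar x\|\le2R$.

For $\lambda\le1/2$, the map $H_\lambda(x)=G(x)+\lambda(x-u)$ is firmly nonexpansive and $\lambda$-strongly monotone. Its smoothing is $\bH_\lambda(x)=\bar G(x)+\lambda(x-u)$. By the monotonicity of $\bar G$, the zero $x_\lambda$ of $\bH_\lambda$ satisfies $\ip{u-x_\lambda}{x_\lambda-\bar x}\ge0$, and so $\|x_\lambda-u\|\le2R$. Consequently, if $\|\bH_\lambda(x)\|\le\lambda R$, then $\|x-u\|\le3R$ and
\begin{equation}\label{eq:cont}
\|\bH_{\lambda/2}(x)\|\le5(\lambda/2)R,\qquad\|\bar G(x)\|\le4\lambda R .
\end{equation}

Run one stage for each of $\lambda=1/2,1/4,\dots$, ending with the first $\lambda\le\mu/16$. All these values exceed $1/(128\kappa)$. The first stage starts at $u$, where $\|\bH_{1/2}(u)\|=\|\bar G(u)\|\le R$. Each later stage starts at the output of the previous one. As long as the stages succeed, \eqref{eq:cont} supplies the hypothesis of Lemma~\ref{lem:stage}. Hence, with probability $1-O(\ell\beta^2)$, the last output satisfies $\|\bar G(x)\|\le\mu R/4$. In that case
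\[
\|x-x_\star\|\le R/4+R/8\le R/2 .
\]

\emph{Halving the residual.} Let $u$ have residual $\varrho=\|u-F(u)\|>0$, so that $\|u-x_\star\|\le\kappa\varrho$. An \emph{epoch} starts from $R=\kappa\varrho$ and halves the distance bound $\lceil\log_2(4\kappa)\rceil$ times. With probability $1-O(\ell^2\beta^2)\ge1/2$, the result is within $\varrho/4$ of $x_\star$, and its residual is then at most $\varrho/2$. The epoch evaluates $F$ at this point and keeps either the point or $u$, whichever has the smaller residual. Thus an epoch multiplies the expected squared residual by at most $5/8$. If the residual is ever zero, we stop.

The initial residual is at most $2\|x_0-x_\star\|$, and the error is at most $\kappa$ times the residual. So $O(\log(\kappa/\varepsilon))$ epochs give the required accuracy. An epoch consists of $O(\ell^2)$ stages. It therefore uses $O(\ell^4T)=O(\Lambda^5(n\kappa)^{1/3})$ rounds and $O(\ell^4TM)=O(\Lambda^{10}\kappa)$ queries.
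\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:residual}]
Let $R=\|x_0-x_\star\|$ and $\tau=\varepsilon/4$. The map $(1-\tau)F+\tau x_0$ is a contraction with $\kappa=4/\varepsilon$. Its fixed point $x_\tau$ satisfies $\|x_\tau-x_\star\|\le R$. Hence $\|x_\tau-x_0\|\le2R$ and
\[
\|x_\tau-F(x_\tau)\|=\tau\|x_0-F(x_\tau)\|\le\varepsilon R/2 .
\]
Apply Theorem~\ref{thm:upper} to this contraction with accuracy $\varepsilon/8$, and use that $I-F$ is $2$-Lipschitz.
\end{proof}

\section{Lower bounds for parallel methods}\label{sec:lower}

Theorem~\ref{thm:upper} uses randomization and Jacobians, and it improves on Picard iteration only when $n\ll\kappa^2$. The next theorem explains all three features.

\begin{theorem}\label{thm:lower}
Let $p,N,W\in\mathbb N$, $q,\varepsilon\in(0,1)$, and $L>0$, and put $m=N+\lceil\kappa\log(4/\varepsilon)\rceil$. Consider a method on $\R^n$ that starts at $x_0$ and uses $N$ rounds and $W$ queries. Suppose that one of the following holds, where $C$ is a sufficiently large absolute constant:
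\begin{enumerate}[label=(\alph*)]
\item the method is deterministic of order $p$, and $n\ge W+m+1$;
\item the method is randomized of order $0$, and $n\ge C\,m(W+m)/(\varepsilon\kappa)$;
\item the method is randomized of order $p$, and $n\ge C\varepsilon^{-1}m^2\log(mW/\varepsilon)$.
\end{enumerate}
Then some $F\in\mathcal C_{p,q,L}(\R^n)$, with fixed point $x_\star\ne x_0$, satisfies
\[
\E\|\hat x-x_\star\|^2\ge(1-\varepsilon)\,q^{2N}\|x_0-x_\star\|^2 .
\]
\end{theorem}

Part (a) is the argument of~\cite{JR} applied to rounds. We include it because it shares its construction with part (c).

\begin{corollary}\label{cor:lower}
Suppose that a method of order at most $p$, with $N$ rounds and $W\ge\kappa$ queries, guarantees $\E\|\hat x-x_\star\|^2\le\frac14\|x_0-x_\star\|^2$ on $\mathcal C_{p,q,L}(\R^n)$. Then $N>\kappa/8$ in each of the following cases, where $C$ is a sufficiently large absolute constant:
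\begin{enumerate}[label=(\roman*)]
\item $n\ge CW$, and the method is deterministic or of order $0$;
\item $n\ge C\kappa^2\log(2W)$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $N\le\kappa/8$, then $q^{2N}\ge3/4$. Theorem~\ref{thm:lower} with $\varepsilon=1/2$ has $m\le4\kappa$, and it gives a ratio of at least $3/8$.
\end{proof}

Since the error is at most $\kappa$ times the residual, these bounds also apply to the task of Corollary~\ref{cor:residual} for $\varepsilon<1/2$, with $\kappa=1/(2\varepsilon)$. In the proofs below, we may choose $x_0$ freely by translating the coordinates.

\subsection{Randomized methods without derivatives}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $n'=\lfloor n/2\rfloor$ and identify $\R^{2n'}$ with $\mathbb C^{n'}$. If $n$ is odd, the hard map sends the remaining coordinate to zero, and we ignore that coordinate. Fix a unit vector $b$, take $x_0=b$, and let
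\[
F(x)=qUx+b,
\]
where $U$ is a Haar-distributed unitary matrix. This map belongs to $\mathcal C_{p,q,L}(\R^n)$, and $x_\star=\sum_{k\ge0}q^kU^kb\ne b$. The invariance of $U$ under multiplication by a phase gives
\begin{equation}\label{eq:init}
\E\|x_\star-x_0\|^2=\frac{q^2}{1-q^2}.
\end{equation}
We fix the random choices of the method and bound its error on average over $U$.

\emph{The conditional mean.} Suppose that $U$ has been revealed on an adaptively chosen complex subspace $V$. Write $P_V$ for the orthogonal projection onto $V$, and set
\[
A=UP_V,\qquad X=(I-qA)^{-1},\qquad\bar x=Xb,\qquad u=P_{V^\perp}\bar x .
\]
Conditionally on what has been revealed, $U-A$ is a Haar-distributed isometry from $V^\perp$ onto $(UV)^\perp$. In particular, its law is invariant under phases. The function $\omega\mapsto(I-qA-q\omega(U-A))^{-1}$ is holomorphic on a neighborhood of the closed unit disc. By the mean value property, $X$ is the conditional expectation of $(I-qU)^{-1}$. Thus $\bar x$ is the conditional expectation of $x_\star$, and
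\begin{equation}\label{eq:meanX}
\E X=I .
\end{equation}

We reveal $U$ in $m$ phases, numbered $j=0,\dots,m-1$, starting from $V=\{0\}$ and $u=b$. Let $\hat u=u/\|u\|$. In a phase $j<N$, we first project the queries of round $j$ onto $(V\oplus\mathbb C\hat u)^\perp$, reveal $U$ on these projections, and add them to $V$. The added vectors are orthogonal to $\bar x$, so $\bar x$ still solves $\bar x=b+qUP_V\bar x$. Hence neither $\bar x$ nor $u$ changes. In a phase $j\ge N$, we skip this part.

Every phase ends by revealing $w=U\hat u$ and replacing $V$ with $V^+=V\oplus\mathbb C\hat u$. For $j<N$, this determines all the answers of round $j$. Throughout, $\dim V^+\le W':=W+m$.

\emph{The effect of one phase.} Let $V,A,X$ denote the objects just before $w$ is revealed, and let $k=\dim V$. The vector $w$ is uniform on the unit sphere of $(UV)^\perp$. The two terms of $Xw=w+qAXw$ are orthogonal, so
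\begin{equation}\label{eq:Xw}
\|Xw\|\ge\|w\|,\qquad\|P_{V^\perp}Xw\|^2=\|w\|^2-(1-q^2)\|P_VXw\|^2 .
\end{equation}
Solving the equation for the new conditional mean gives
\begin{equation}\label{eq:update}
\bar x^+=\bar x+q\gamma Xw,\qquad u^+=q\gamma\,P_{(V^+)^\perp}Xw,\qquad\gamma=\frac{\|u\|}{1-q\,\hat u^*Xw}.
\end{equation}
By~\eqref{eq:Xw}, $|\hat u^*Xw|\le1$. Averaging over the phase of $w$ therefore gives $\E_w\log|\gamma|=\log\|u\|$.

Next, $\|P_{(V^+)^\perp}Xw\|^2=1-Q(w)$, where
\[
Q(w)=(1-q^2)\|P_VXw\|^2+|\hat u^*Xw|^2 .
\]
This Hermitian form on $(UV)^\perp$ has rank at most $W'$ and eigenvalues in $[0,1]$. The projection onto $(UV)^\perp$ is $I-AA^*\preceq I-q^2AA^*$. Since $qXA=X-I$, we have
\[
X(I-q^2AA^*)X^*=X+X^*-I,\qquad (X-I)P_V=X-I .
\]
It follows that $\tr Q\le1+(1-q^2)\bigl(k+2\operatorname{Re}\tr(X-I)\bigr)$. By~\eqref{eq:meanX},
\[
\E\tr Q\le1+2W'/\kappa .
\]

The quantity $\E_w\log(1-Q(w))$ is a concave function of the $W'$ possibly nonzero eigenvalues of $Q$. Suppose that $h$ of them equal $1$ and the others vanish. Then $1-Q(w)$ has the beta distribution with parameters $(n'-k-h,h)$, and
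\[
\E_w\log(1-Q(w))=-\sum_{i=n'-k-h}^{n'-k-1}\frac1i\ge-\frac h{n'-2W'} .
\]
These cases are the vertices of the cube $[0,1]^{W'}$. By concavity, $\E_w\log(1-Q(w))\ge-\tr Q/(n'-2W')$ in general. In particular, $u^+\ne0$ almost surely.

\emph{Summing over the phases.} Let $\bar x_j$ and $u_j$ be the values at the start of phase $j$. We have shown that
\[
\E\log\|u_j\|^2\ge j(\log q^2-\chi),\qquad\chi=\frac{1+2W'/\kappa}{n'-2W'} .
\]
Since $W'\ge m\ge\kappa$, the assumption on $n$ gives $n'-2W'\ge n/4$ and $m\chi\le12mW'/(\kappa n)\le\varepsilon/2$. By \eqref{eq:Xw}, \eqref{eq:update}, and Jensen's inequality,
\[
\E\|\bar x_{j+1}-\bar x_j\|^2\ge q^2\exp\bigl(\E\log\|u_j\|^2\bigr)\ge e^{-\varepsilon/2}q^{2j+2}\qquad(j<m).
\]
The output $\hat x$ is determined at the start of phase $N$. Martingale increments are orthogonal, so
\[
\E\|\hat x-x_\star\|^2\ge\sum_{j=N}^{m-1}\E\|\bar x_{j+1}-\bar x_j\|^2\ge e^{-\varepsilon/2}\bigl(1-q^{2(m-N)}\bigr)\,q^{2N}\frac{q^2}{1-q^2}.
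\]
We have $q^{2(m-N)}\le\varepsilon/4$. Average over the random choices of the method and compare with~\eqref{eq:init}. The claimed inequality holds on average over $U$, and hence for some $U$.
\end{proof}

\subsection{A chain with a widening flat region}

Let $v_1,\dots,v_m\in\R^n$ be orthonormal. Let $P_t$ be the projection onto the orthogonal complement of $v_1,\dots,v_t$, with $P_0=I$. Fix $\alpha\ge0$ with $\alpha^2m\le1/2$, and set
\[
q_\alpha=\frac q{\sqrt{1+2\alpha^2m}},\qquad x^\circ=\sum_{i=1}^mq_\alpha^{\,i-1}v_i .
\]
For $\alpha=0$, the following construction is essentially the chain of~\cite{JR}. For $\alpha>0$, its flat region grows with the undiscovered part of the query and plays the role of the wall in~\cite{BJLLS}.

\begin{lemma}\label{lem:chain}
For every $c>0$ there are maps $F\in\mathcal C_{p,q,L}(\R^n)$ and $F_0,\dots,F_{m-1}$ with the following properties.
\begin{enumerate}[label=(\roman*)]
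\item The map $F_t$ is smooth and depends on the family $(v_i)$ only through $v_1,\dots,v_{t+1}$.
\item If $|\ip{v_i}x|\le\frac\alpha2\|P_tx\|$ for all $i>t$, then $F=F_t$ in a neighborhood of $x$.
\item The fixed point of $F$ satisfies $\|x_\star-cx^\circ\|\le c_0$, where $c_0$ depends on neither $c$ nor $(v_i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $a>0$ and write $y_i=\ip{v_i}x$. For $0\le t\le m$, define $\theta_t(x)>0$ by
\begin{equation}\label{eq:theta}
\theta_t^2=a^2+\alpha^2\Bigl(\|P_tx\|^2+\sum_{i\le t}\min\{y_i^2,\theta_t^2\}\Bigr).
\end{equation}
The right side is $\frac12$-Lipschitz as a function of $\theta_t^2$. So the solution is unique and continuous in $x$. Set
\[
f_t(x)=cv_1+q_\alpha\sum_{i\le\min\{t,m-1\}}\bigl(y_i-\theta_t(x)\bigr)_+v_{i+1}.
\]

We first show that $f_m$ is $q$-Lipschitz. For $\mathcal I\subseteq\{1,\dots,m\}$, let $P_{\mathcal I}$ be the projection onto the orthogonal complement of $\{v_i:i\in\mathcal I\}$, and let
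\[
\theta_{\mathcal I}(x)=\Bigl(\frac{a^2+\alpha^2\|P_{\mathcal I}x\|^2}{1-\alpha^2|\mathcal I|}\Bigr)^{1/2}.
\]
This is a $\sqrt2\,\alpha$-Lipschitz function of $P_{\mathcal I}x$. It equals $\theta_m(x)$ when $\mathcal I=\{i:|y_i|>\theta_m(x)\}$. For any $\mathcal I'\subseteq\mathcal I$, moving $x$ by $h$ changes the vector $(y_i-\theta_{\mathcal I}(x))_{i\in\mathcal I'}$ by at most
\[
\|h-P_{\mathcal I}h\|+\alpha\sqrt{2m}\,\|P_{\mathcal I}h\|\le\sqrt{1+2\alpha^2m}\,\|h\| .
\]
Thus $f_m$ is continuous and agrees at each point with one of finitely many $q$-Lipschitz maps. Such a map is $q$-Lipschitz along every segment.

Fix a smooth probability density supported in the ball of radius $1/4$, and dilate it by the factor $a$. Let $F_t$ be the convolution of $f_t$ with the dilated density, and let $F=F_m$. Then $\|DF\|\le q$, and $\|D^{p+1}F\|$ is at most $a^{-p}$ times a constant depending only on $n$ and $p$. Choose $a$ so large that $F\in\mathcal C_{p,q,L}(\R^n)$. Property (i) is clear.

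For (ii), let $\|x'-x\|\le a/2$ and $i>t$. Since $\alpha\le1$,
\[
|\ip{v_i}{x'}|\le\tfrac\alpha2\|P_tx'\|+\tfrac34a\le\bigl(a^2+\alpha^2\|P_tx'\|^2\bigr)^{1/2}\le\theta_t(x').
\]
So $\theta_t(x')$ also solves the equation for $\theta_m(x')$, and the terms of $f_m(x')$ with $i>t$ vanish. Hence $f_m=f_t$ on the ball of radius $a/2$ around $x$, and $F=F_t$ on the ball of radius $a/4$.

For (iii), equation~\eqref{eq:theta} gives $\theta_m(cx^\circ)\le\sqrt2\,a$. Therefore $\|F(cx^\circ)-cx^\circ\|\le(\sqrt{2m}+1)a$, and we may take $c_0=\kappa(\sqrt{2m}+1)a$.
\end{proof}

\subsection{Proof of the lower bounds with derivatives}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a) and (c)]
Take $x_0=0$ and number the rounds $t=0,\dots,N-1$. In both cases we run the method with the queries of round $t$ answered by $F_t$, and then check that $F$ gives the same answers. Summing geometric series gives
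\begin{equation}\label{eq:tail}
\frac{\|P_Nx^\circ\|^2}{\|x^\circ\|^2}\ge q_\alpha^{2N}\bigl(1-q^{2(m-N)}\bigr)\ge e^{-2\alpha^2m^2}\Bigl(1-\frac\varepsilon4\Bigr)q^{2N}.
\end{equation}
By Lemma~\ref{lem:chain}(iii), $x_\star/c\to x^\circ$ as $c\to\infty$, uniformly in $(v_i)$. We fix $c$ in advance, so large that replacing $cx^\circ$ by $x_\star$ in the estimates below costs at most a factor $1-\varepsilon/8$.

For (a), take $\alpha=0$. Before answering round $t$, choose $v_{t+1}$ orthogonal to $v_1,\dots,v_t$ and to all queries made so far. At the end, complete the orthonormal family with vectors orthogonal to all queries and to $\hat x$. This is possible because $n\ge W+m+1$. By Lemma~\ref{lem:chain}(ii), all answers agree with $F$. Moreover, $\|\hat x-cx^\circ\|\ge c\|P_Nx^\circ\|$, and~\eqref{eq:tail} proves the claim.

For (c), take $\alpha^2=\varepsilon/(16m^2)$, and let $(v_i)$ be a uniformly random orthonormal family. Fix the random choices of the method. In the run answered by the maps $F_t$, the queries of round $t$ depend only on $v_1,\dots,v_t$, and $\hat x$ depends only on $v_1,\dots,v_N$. Given $v_1,\dots,v_t$, each $v_i$ with $i>t$ is uniform on the unit sphere of the range of $P_t$. For $t=N$, the same holds for $e=P_Nx^\circ/\|P_Nx^\circ\|$.

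A uniform unit vector in dimension $k$ has inner product larger than $s$ in absolute value with a fixed unit vector with probability at most $2e^{-ks^2/2}$. Hence, except with probability
\[
2(Wm+1)\,e^{-(n-m)\alpha^2/8}\le\varepsilon/8,
\]
every query satisfies the hypothesis of Lemma~\ref{lem:chain}(ii), and $|\ip e{\hat x}|\le\frac\alpha2\|P_N\hat x\|$. On this event, the run coincides with the run on $F$, and
\[
\|\hat x-cx^\circ\|^2\ge\|P_N\hat x-cP_Nx^\circ\|^2\ge(1-\alpha^2/4)\,c^2\|P_Nx^\circ\|^2 .
\]
By~\eqref{eq:tail}, the expectation of $\|\hat x-x_\star\|^2/\|x_\star\|^2$ is at least
\[
(1-\varepsilon/8)^4(1-\varepsilon/4)\,q^{2N}\ge(1-\varepsilon)\,q^{2N}.
\]
This remains true after averaging over the random choices of the method, so some family $(v_i)$ satisfies the claim.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Randomized Jacobian queries compress the work of $\kappa$ Picard iterations into $\tO((n\kappa)^{1/3})$ rounds, at a polylogarithmic cost in the total number of queries. When that total is at most a small fraction of the dimension, neither derivatives alone nor randomization alone gives any such speedup. Up to logarithms, the speedup exists exactly when the dimension is below $\kappa^2$.

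Two questions remain open. The first is the optimal number of rounds for methods with $\tO(\kappa)$ queries when $n\ll\kappa^2$. Applying Corollary~\ref{cor:lower}(ii) with a smaller contraction factor gives a lower bound of order $\sqrt{n/\log(2W)}$, which does not match $(n\kappa)^{1/3}$. The second is whether randomized Jacobian queries can reduce the \emph{total} number of queries polynomially below $\min\{\kappa,n\}$. Our analysis cannot do so, because it needs at least of order $\eta$ samples to absorb the variance of a step of size $\eta$.

\end{document}
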